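# The order isomorphisms of convex order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For probability measures $\mu\preceq_c\nu$ on $\mathbb R^d$, let $[\mu,\nu]$ be the set of laws lying between them in convex order. We show that for $d\ge2$ every order isomorphism between two irreducible intervals is a change of numeraire, that is, a projective map combined with the corresponding change of measure. Neither continuity nor compatibility with mixtures is assumed. In particular, the abstract ordered set $[\mu,\nu]$ determines the pair $(\mu,\nu)$ up to such a map. We also find all automorphisms of the convex order on centered laws. They are linear for $d\ge2$, while for $d=1$ they are generated by linear maps and Kloeckner's exotic Wasserstein isometries. The optimal transport characterization of convex order shows that the $2$-Wasserstein metric determines the order. Our results give the converse, up to a linear change of coordinates.

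## 1. Introduction and main result

Let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment, and let $\mathcal P_p^0(\mathbb R^d)$ be the subset of those with mean zero. For $\mu,\nu\in\mathcal P_1(\mathbb R^d)$ we write $\mu\preceq_c\nu$ if
$$\int f\,d\mu\le\int f\,d\nu\qquad\text{for every convex }f:\mathbb R^d\to\mathbb R .$$
By Strassen (1965), this holds exactly when $\mu$ and $\nu$ have a martingale coupling. Wiesel and Zhang (2022), extending Carlier (2008), characterized the order through the maximal covariance
$$C(\mu,\rho):=\sup_{\pi\in\Pi(\mu,\rho)}\int\langle x,y\rangle\,\pi(dx,dy),$$
where $\Pi(\mu,\rho)$ is the set of couplings. For $\mu,\nu\in\mathcal P_2^0(\mathbb R^d)$, their Corollary 3.2 and Remark 3.3 give the first equivalence in
$$\mu\preceq_c\nu\iff C(\mu,\rho)\le C(\nu,\rho)\ \ \forall\rho\in\mathcal P_2^0\iff\sup_{\rho\in\mathcal P_2^0}\big(\mathcal W_2(\nu,\rho)^2-\mathcal W_2(\mu,\rho)^2\big)<\infty. \tag{1}$$
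The second follows by expanding the squares and dilating $\rho$. Thus convex order can be read off from the Wasserstein metric $\mathcal W_2$.

This article asks the opposite question: how much can be read off from convex order? We answer it by describing the *order isomorphisms*, meaning the bijections $\Phi$ with $\xi\preceq_c\eta\iff\Phi(\xi)\preceq_c\Phi(\eta)$. For $d\geq 2$ it turns out that a single interval
$$[\mu,\nu]:=\{\xi\in\mathcal P_1(\mathbb R^d):\ \mu\preceq_c\xi\preceq_c\nu\}$$
already determines the geometry of the underlying space.

We need two notions. We call a pair $\mu\preceq_c\nu$ *irreducible* if $K:=\overline{\operatorname{conv}}\operatorname{supp}\nu$ has non-empty interior and some martingale coupling $\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ satisfies $\overline{\operatorname{conv}}\operatorname{supp}\pi_x=K$ for $\mu$-a.e. $x$. This corresponds to a single full-dimensional component in the paving of De March and Touzi (2019).

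Next, let $T:\mathbb R^{1+d}\to\mathbb R^{1+d'}$ be linear and injective, and write $T(1,x)=(\ell(x),L(x))$. For a signed measure $\xi$ with finite first moment, concentrated on $\{\ell>0\}$, set
$$T_*\xi:=(L/\ell)_\#(\ell\cdot\xi),$$
where $\#$ denotes push-forward. This is a *change of numeraire*: the prices $L$ are expressed in units of $\ell$, and the measure is reweighted by $\ell$.

**Theorem 1.1.** *Let $d\ge2$, let $(\mu,\nu)$ be an irreducible pair on $\mathbb R^d$, and let $\mu'\preceq_c\nu'$ be any pair in $\mathcal P_1(\mathbb R^{d'})$. For every order isomorphism $\Phi:[\mu,\nu]\to[\mu',\nu']$ there are a unique injective linear map $T$ and a unique finite measure $\kappa\ge0$ such that every $\xi\in[\mu,\nu]$ is concentrated on $\{\ell>0\}$ and*
$$\Phi(\xi)=T_*\xi+\kappa. \tag{2}$$
*If $(\mu',\nu')$ is also irreducible, then $d'=d$ and $\kappa=0$.*

*Conversely, if $T\in GL_{1+d}(\mathbb R)$ satisfies $\ell>0$ $\nu$-a.e. and $\int\ell\,d\nu=1$, then $T_*$ is an order isomorphism of $[\mu,\nu]$ onto $[T_*\mu,T_*\nu]$.*

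The real line has additional symmetries. For $\xi\in\mathcal P_1^0(\mathbb R)$ with quantile function $F_\xi^{-1}$, put
$$u_\xi(r):=-\int_0^rF_\xi^{-1},\qquad U_\xi(s,t):=(s+t)\,u_\xi\Big(\frac{s}{s+t}\Big).$$
It is classical that $\xi\preceq_c\eta$ iff $u_\xi\le u_\eta$; see Wiesel and Zhang (2022, Corollary 2.1). The functions $U_\xi$ are exactly the continuous, concave, positively homogeneous functions on $[0,\infty)^2$ that vanish on both axes. Hence, for $a,b>0$, the formula
$$U_{E_{a,b}\xi}(s,t):=U_\xi(as,bt)$$
defines an order automorphism $E_{a,b}$ of $\mathcal P_1^0(\mathbb R)$. It sends the centered law on $\{-x,y\}$ to the centered law on $\{-ax,by\}$.

**Theorem 1.2.** *Let $1\le p<\infty$.*

1. *For $d\ge2$, the order automorphisms of $\mathcal P_p^0(\mathbb R^d)$ are exactly the maps $A_\#$ with $A\in GL_d(\mathbb R)$.*
2. *The order automorphisms of $\mathcal P_p^0(\mathbb R)$ are exactly the maps $E_{a,b}$ and their compositions with the reflection $x\mapsto-x$.*

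Centering loses nothing. Laws with different means are incomparable, so an automorphism of $\mathcal P_p(\mathbb R^d)$ permutes the means arbitrarily and acts separately on each class of laws with a given mean.

Rigidity theorems of this kind have a long history. Zeeman (1964) recovered the Lorentz group from the causal order, with an exception in one space dimension. Order isomorphisms and dualities of convex bodies and convex functions were determined by Böröczky and Schneider (2008) and Artstein-Avidan and Milman (2009). Fractional linear maps arise in the version on subdomains due to Artstein-Avidan, Florentin and Milman (2012). In Section 3.1 we borrow the strategy of this literature, which is to identify extremal elements and show that the induced point map preserves segments.

For probability measures, the closest result we know is Kloeckner's (2010) classification of the isometries of $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$, which also proceeds through two-point laws. He discovered an exotic flow of isometries for $d=1$, later made explicit by Gehér, Titkos and Virosztek (2020). On centered laws it is $q\mapsto E_{e^q,e^{-q}}$. Changes of numeraire were brought into martingale transport by Campi, Laachir and Martini (2017); see also Huesmann and Stebegg (2018) and Beiglböck, Pammer and Riess (2024). The converse part of Theorem 1.1 is this classical construction. Whitmeyer (2023) studies monotonicity in the Blackwell order for maps induced by updating rules.

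To our knowledge, the isomorphisms of convex order have not been determined before. Theorem 1.1 goes beyond the works above in three respects. First, $\Phi$ is not assumed to preserve a metric or to come from a map of points. Second, the theorems on convex sets do not apply. For $d\ge2$ convex order is not a lattice (see Bertschinger and Rauh, 2014), and it is strictly stronger than inclusion of the associated lift zonoids (see Pinelis, 2025). Third, the result is local. An interval between two non-degenerate Gaussian laws contains no finitely supported measure, so the usual extremal elements are absent. Sections 3.2 and 3.3 deal with this difficulty.

Section 2 states consequences of the two theorems. The theorems are proved in Section 3, and the consequences in Section 4.

## 2. Discussion and consequences of main results

We start with the converse to (1).

**Corollary 2.1.** *For $d\ge1$ and a bijection $\Phi$ of $\mathcal P_2^0(\mathbb R^d)$, the following are equivalent:*

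1. *$\Phi$ is an order automorphism.*
2. *There is a bijection $\Phi^\dagger$ of $\mathcal P_2^0(\mathbb R^d)$ with $C(\Phi\mu,\Phi^\dagger\rho)=C(\mu,\rho)$ for all $\mu,\rho$.*
3. *There is $A\in GL_d(\mathbb R)$ such that $A_\#\circ\Phi$ is a $\mathcal W_2$-isometry.*

So every symmetry of convex order comes from relabelling the test measures $\rho$ in (1). On the line, the order determines $\mathcal W_2$ on centered laws up to a constant factor.

In a market with given marginals $\mu$ and $\nu$ at two maturities, $[\mu,\nu]$ is the set of arbitrage-free marginals at an intermediate date. Theorem 1.1 says that a one-to-one correspondence between two irreducible multi-asset markets which preserves absence of calendar arbitrage in both directions is a change of numeraire. In the Gaussian case we obtain a complete invariant.

**Corollary 2.2.** *Let $\Sigma_0,\Sigma_1$ and $\Sigma_0',\Sigma_1'$ be covariance matrices of sizes $d\ge2$ and $d'$, with $\Sigma_1-\Sigma_0$ and $\Sigma_1'-\Sigma_0'$ positive definite. The intervals*
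$$[\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)]\quad\text{and}\quad[\mathcal N(0,\Sigma_0'),\mathcal N(0,\Sigma_1')]$$
*are order isomorphic iff $d=d'$ and the matrices $\Sigma_1^{-1}\Sigma_0$ and $(\Sigma_1')^{-1}\Sigma_0'$ have the same eigenvalues, counted with multiplicity.*

Convex order also governs the comparison of statistical experiments (Blackwell, 1953).

**Corollary 2.3.** *For $n\ge3$ states, the only automorphisms of the Blackwell order on equivalence classes of experiments are the $n!$ relabellings of the states.*

**Remark 2.4.** The hypotheses of Theorem 1.1 cannot be dropped. For $d=1$ and $a\ne b$, the restriction of $E_{a,b}$ to a non-trivial interval $[\delta_0,\nu]$ is not of the form (2), since it moves the atoms of two-point laws by a map with a kink at $0$. If two atoms are spread over disjoint simplices, the resulting reducible interval is a product, and its factors can be transformed independently. Finally, Lemma 3.4(a) shows that $\kappa\neq0$ can occur.

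## 3. Proof of Theorem 1.1

We first fix notation and recall some standard facts. We abbreviate $\preceq_c$ to $\preceq$. It suffices to test the order with Lipschitz convex functions, and we use these to extend $\preceq$ to signed measures with finite first moment. They separate measures, so the extension is antisymmetric. The map $L/\ell$ is injective on $\{\ell>0\}$, and $(T'T)_*=T'_*T_*$ wherever the right-hand side is defined.

Every interval is convex, and it is $\mathcal W_1$-compact by uniform integrability. A monotone sequence in an interval therefore converges in $\mathcal W_1$ to its supremum or infimum. Consequently, *order isomorphisms between intervals are continuous along monotone sequences.*

The lift zonoid of $\xi\in\mathcal P_1(\mathbb R^d)$ is
$$Z(\xi):=\Big\{\int(1,x)\,g(x)\,\xi(dx):\ 0\le g\le1\Big\}.$$
It is compact and convex, with support function $(t,v)\mapsto\int(t+\langle v,x\rangle)_+\,d\xi$. So it increases with $\xi$ and determines $\xi$ (Koshevoy and Mosler, 1998). The set
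$$H(\xi):=\{x:\ (m,mx)\in Z(\xi)\text{ for some }m>0\}$$
is convex and has closure $\overline{\operatorname{conv}}\operatorname{supp}\xi$. It thus contains the relative interior of this closure, where the mean of $\xi$ lies. For finitely supported $\xi$ it equals $\operatorname{conv}\operatorname{supp}\xi$.

For $x,y$ on opposite open rays from $0$, let $\beta(x,y)$ be the centered law on $\{x,y\}$. Such laws are ordered by inclusion of the segments $\operatorname{conv}\{x,y\}$. If $\xi$ is centered and $m$ is the mass of $\beta(x,y)$ at $x$, then $\beta(x,y)\preceq\xi$ iff $(m,mx)\in Z(\xi)$. Here "if" is Jensen's inequality, and "only if" is the monotonicity of $Z$. For centered $\xi\ne\delta_0$ this gives
$$H(\xi)=\{0\}\cup\bigcup_{\beta\preceq\xi}\operatorname{supp}\beta,\qquad Z(\xi)=\bigcup_{\beta\preceq\xi}Z(\beta), \tag{3}$$
where $\beta$ ranges over two-point laws.

We call an element of an interval *non-trivial* if it is not the least element. Two non-trivial elements are *disjoint* if they have no non-trivial common lower bound. For centered $\xi$, let $S(\xi)$ be the linear span of $\operatorname{supp}\xi$. It increases with $\xi$, and $H(\xi)$ is a neighborhood of $0$ in $S(\xi)$. By (3), in an interval $[\delta_0,\sigma]$ we therefore have
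$$\xi_1,\xi_2\text{ are disjoint}\iff S(\xi_1)\cap S(\xi_2)=\{0\}. \tag{4}$$

### 3.1. Proof of Theorem 1.1: intervals starting at a Dirac measure

We begin on the line. For $z=(s,t)\in(0,\infty)^2$ write $\beta_z:=\beta(-1/s,1/t)$.

**Lemma 3.1.** *Let $\Phi:\mathcal I\to\mathcal I'$ be an order isomorphism between downward closed subsets of $\mathcal P_1^0(\mathbb R)$ with more than one element. Then $\Phi$ maps the two-point laws of $\mathcal I$ onto those of $\mathcal I'$. After composing $\Phi$ with a reflection if necessary, there are $c_\pm>0$ and $k_\pm\in\mathbb R$ with*
$$\Phi(\beta_{(s,t)})=\beta_{(c_-s+k_-,\;c_+t+k_+)}\qquad\text{whenever }\beta_{(s,t)}\in\mathcal I.$$

*Proof.* The supremum $\xi\vee\eta$ exists in $\mathcal P_1^0(\mathbb R)$ and corresponds to the least concave majorant of $\max(u_\xi,u_\eta)$. For a two-point law, $u$ is a tent function. Every strictly smaller element is strictly smaller at the apex, so a tent is not the supremum of two strictly smaller elements.

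If $u\ne0$ is not a tent, there is $r$ such that $u$ is affine neither on $[0,r]$ nor on $[r,1]$. Replacing $u$ by its chord on one of these intervals, or on the other, gives two strictly smaller elements with supremum $u$. Thus two-point laws are characterized by the order, and we can write $\Phi(\beta_z)=\beta_{\psi(z)}$.

We have $U_{\beta_{(s_0,t_0)}}(s,t)=\min(s/s_0,t/t_0)$, and by concavity $\beta_z\preceq\xi$ iff $U_\xi(z)\ge1$. In particular, $\beta_z\preceq\beta_w$ iff $z\ge w$ coordinatewise. For incomparable $z,w$,
$$\{y:\ \beta_y\preceq\beta_z\vee\beta_w\}=\operatorname{conv}\{z,w\}+[0,\infty)^2. \tag{5}$$
Indeed, "$\supseteq$" holds because every $U_\xi$ is concave and non-decreasing. For "$\subseteq$", the right-hand side equals $\{U\ge1\}$ for a minimum $U$ of three linear forms, and $U=U_\xi$ for a common upper bound $\xi$ of $\beta_z$ and $\beta_w$.

Fix $\beta_{z_0}\in\mathcal I$. Then $\psi$ is an order isomorphism of the quadrant $Q=z_0+[0,\infty)^2$ onto $\psi(z_0)+[0,\infty)^2$. The two boundary rays of $Q$ consist of those $z$ for which $\{w:z_0\le w\le z\}$ is totally ordered, so they are mapped onto the two boundary rays of the image. Every point of $Q$ is the supremum of its projections onto these rays. After a reflection, which exchanges the coordinates, we thus have $\psi(s,t)=(f(s),g(t))$ on $Q$, with $f,g$ strictly increasing.

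The minimal elements of the set (5) form the segment $\operatorname{conv}\{z,w\}$. Since $\Phi$ preserves suprema in $[\delta_0,\beta_{z_0}]$, the map $\psi$ sends segments of negative slope in $Q$ onto segments. For $s_1<s_2$ and $t_1<t_2$ with midpoints $\bar s,\bar t$, it follows that
$$\frac{f(s_2)-f(\bar s)}{f(\bar s)-f(s_1)}=\frac{g(\bar t)-g(t_1)}{g(t_2)-g(\bar t)}.$$
Both sides therefore equal a constant $r>0$. Along five equally spaced points the increments of $f$ are proportional to $1,r,r^2,r^3$. Using every second point gives $r^2+r^3=r(1+r)$, so $r=1$. Hence $f$ and $g$ are monotone and midpoint affine, and so affine. Any two quadrants overlap in a set with non-empty interior, so the affine map does not depend on $z_0$. $\square$

In higher dimensions the constants belonging to different rays have to fit together.

**Proposition 3.2.** *Let $d\ge2$, let $\sigma\in\mathcal P_1^0(\mathbb R^d)$ be finitely supported with $S(\sigma)=\mathbb R^d$, and let $\sigma'\in\mathcal P_1^0(\mathbb R^{d'})$. Every order isomorphism $\Phi:[\delta_0,\sigma]\to[\delta_0,\sigma']$ equals $T_*$ for an injective linear $T$ with $\ell>0$ on $\operatorname{conv}\operatorname{supp}\sigma$.*

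*Proof.* By (4), a non-trivial $\xi$ is supported on a line iff no two non-trivial elements below it are disjoint. Two such laws lie on the same line iff they are not disjoint. So $\Phi$ induces a bijection between the lines through $0$ in $\mathbb R^d$ and those in $S(\sigma')$.

Apply Lemma 3.1 on each line. By (3) we obtain a bijection $\phi:H(\sigma)\to H(\sigma')$ with $\phi(0)=0$,
$$\Phi(\beta(x,y))=\beta(\phi(x),\phi(y))\qquad\text{and}\qquad\phi(H(\xi))=H(\Phi(\xi)).$$
On each ray, $\phi$ sends the point at distance $r$ to the point at distance $r/(c+kr)$ on a corresponding ray, where $c>0$ and $k$ depend on the ray. Thus $\phi$ is increasing along rays and
$$\phi(x)=\frac{A(x)}{1+q(x)},$$
where $A:\mathbb R^d\to\mathbb R^{d'}$ and $q:\mathbb R^d\to\mathbb R$ are positively homogeneous and $1+q>0$ on $H(\sigma)$. Moreover, $A$ maps linearly independent pairs to linearly independent pairs.

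For linearly independent $x,y\in H(\sigma)$ we have
$$\operatorname{conv}\{0,x,y\}=\bigcap\{H(\xi):\ \xi\in[\delta_0,\sigma],\ x,y\in H(\xi)\}.$$
One inclusion is the convexity of $H(\xi)$. For the other, take $\xi=\frac12\beta(x,-\epsilon x)+\frac12\beta(y,-\epsilon y)$ and let $\epsilon\downarrow0$. The same identity holds for $\sigma'$. Hence $\phi$ maps this triangle onto $\operatorname{conv}\{0,\phi(x),\phi(y)\}$. The side opposite to $0$ consists of the outermost points of the triangle on its rays. Therefore $\phi$ maps $\operatorname{conv}\{x,y\}$ onto $\operatorname{conv}\{\phi(x),\phi(y)\}$.

Put $G=(q,A)$ and $e=(1,0)\in\mathbb R^{1+d'}$. Let $x,y\in\mathbb R^d$ be linearly independent and let $\theta\in(0,1)$. The point $r(x+y)$ lies between $rx/\theta$ and $ry/(1-\theta)$. So for small $r>0$ there are $a,a'$ with
$$e+rG(x+y)=a\big(\theta e+rG(x)\big)+a'\big((1-\theta)e+rG(y)\big).$$
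The last $d'$ coordinates read $A(x+y)=aA(x)+a'A(y)$, so $a$ and $a'$ depend neither on $r$ nor on $\theta$. Letting $r\downarrow0$ gives $a\theta+a'(1-\theta)=1$ for all $\theta$. Hence $a=a'=1$ and $G(x+y)=G(x)+G(y)$. Applying this also to the pair $x+y,-x$ gives $G(-x)=-G(x)$. Thus $G$ is linear.

The linear map $T(t,x):=(t+q(x),A(x))$ is injective, and $\ell=1+q$ is positive on $H(\sigma)=\operatorname{conv}\operatorname{supp}\sigma$. For two-point laws $\beta\preceq\sigma$, the laws $\Phi(\beta)$ and $T_*\beta$ are centered and have the same atoms, so they coincide. By the definitions, $Z(T_*\xi)=TZ(\xi)$. For non-trivial $\xi$, (3) now yields
$$Z(\Phi(\xi))=\bigcup_{\beta\preceq\xi}Z(T_*\beta)=TZ(\xi)=Z(T_*\xi),$$
and so $\Phi(\xi)=T_*\xi$. $\square$

### 3.2. Proof of Theorem 1.1: spreading a single atom

We now show that the order can recognize when only one atom is being spread. Call $x$ *active* for $[\mu,\nu]$ if every ball around $x$ carries $\xi-\mu$ for some non-trivial $\xi\in[\mu,\nu]$.

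**Lemma 3.3.** *Let $\mu(dx)\pi_x(dy)$ be a martingale coupling of $\mu$ and $\xi$.*

*(a) We have $\pi_x=\delta_x$ for $\mu$-a.e. $x$ that is not active for $[\mu,\xi]$.*

*(b) Let $\Omega$ be open and convex with $\mu(\Omega)=\xi(\overline\Omega)=1$. There is an increasing sequence $\xi_n\to\xi$ such that $\mu\preceq\xi_n\preceq\frac1n\mu+(1-\frac1n)\xi$ and $\xi_n-\mu$ has compact support in $\Omega$.*

*Proof.* Let $(X,Y)$ be distributed according to the coupling. Choose finite $\sigma$-fields $\mathcal G_n$ increasing to $\sigma(Y)$, and set $Y_n=\mathbb E[Y\mid X,\mathcal G_n]$. Then $Y_n\to Y$ in $L^1$, and the conditional law of $Y_n$ given $X=x$ has a finite support $F_n(x)$. For a Borel set $\Gamma$ and $\theta\in[0,1]$, let $\xi(n,\Gamma,\theta)$ be the law of
$$X+\theta\,1_\Gamma(X)\,(Y_n-X).$$
By Jensen's inequality conditionally on $X$, this law increases with each of $n,\Gamma,\theta$, and it lies between $\mu$ and $(1-\theta)\mu+\theta\xi$.

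(a) It suffices to show that every $x_0$ in the support of the restriction of $\mu$ to $\{x:\pi_x\ne\delta_x\}$ is active. Given $r>0$, there are $n$ and $R\geq r$ such that
$$\Gamma=\{x\in B_r(x_0):\ \{x\}\ne F_n(x)\subseteq B_R(x)\}$$
has positive $\mu$-measure. Then $\xi(n,\Gamma,r/R)-\mu$ is carried by $B_{2r}(x_0)$. It is non-zero, as one sees by integrating the strictly convex function $\sqrt{1+|x|^2}$.

(b) Put $\theta_n=1-1/n$. For $\mu$-a.e. $x$, the finite set $\{x\}\cup\big(x+\theta_n(F_n(x)-x)\big)$ lies in $\Omega$. Choose $\Gamma_n'$ with $\mu(\Gamma_n')\ge1-2^{-n}$ on which these sets lie in a fixed compact subset of $\Omega$. Then $\xi_n=\xi\big(n,\bigcap_{k\ge n}\Gamma_k',\theta_n\big)$ has the required properties. $\square$

**Lemma 3.4.**

*(a) Let $\sigma$ be finitely supported with mean $x$. Let $\zeta+m\delta_x\in\mathcal P_1(\mathbb R^d)$, where $m>0$ and $\zeta\ge0$ does not charge $P:=\operatorname{conv}\operatorname{supp}\sigma$. Then*
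$$[\zeta+m\delta_x,\ \zeta+m\sigma]=\zeta+m[\delta_x,\sigma].$$

*(b) Every interval $[\mu',\nu']$ that is order isomorphic to some $[\delta_0,\sigma]$ with $\sigma\ne\delta_0$ has the form $\zeta'+m'[\delta_{x'},\sigma']$, with $\zeta'\ge0$ and $m'>0$.*

*Proof.* Let $\tau,\tau_1,\tau_2$ be compactly supported signed measures that vanish on affine functions. Suppose that an affine function $h$ is negative on the supports of $\tau$ and $\tau_1$ and positive on the support of $\tau_2$. Then
$$\tau\preceq\tau_1+\tau_2\ \Longrightarrow\ \tau\preceq\tau_1. \tag{6}$$
To see this, replace a test function $f$ by $\max(f,Nh)$ with $N$ large.

(a) If a point outside $P$ were active, there would be $\tau\neq0$ supported near it with $0\preceq\tau\preceq m(\sigma-\delta_x)$. By (6) with $\tau_1=0$ we would get $\tau\preceq0$, a contradiction. By Lemma 3.3(a), every element of the interval thus has the form $\zeta+m\pi_x$. Cancelling $\zeta$ gives the claim.

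(b) The interval $[\delta_0,\sigma]$ has the following property:

> (P) If $\xi_1,\xi_2\preceq\eta$ are disjoint, then some non-trivial $\xi\preceq\eta$ is disjoint from both.

Indeed, choose non-zero $x_i\in S(\xi_i)$, take a small two-point law on the line through $0$ and $x_1+x_2$, and use (4). So $[\mu',\nu']$ satisfies (P) as well.

Suppose that $[\mu',\nu']$ has two active points. Then there are non-zero $\tau_1,\tau_2$, supported in disjoint closed balls $B_1,B_2$, with $\mu'+2\tau_i\in[\mu',\nu']$. By convexity, $\xi_i=\mu'+\tau_i$ and $\eta=\mu'+\tau_1+\tau_2$ belong to the interval, and $\xi_i\preceq\eta$.

Let $\xi\preceq\eta$ be non-trivial. By Lemma 3.3(a), $[\mu',\xi]$ has an active point $z$. Choose an affine $h$ with $h<0$ on $B_1$, $h>0$ on $B_2$ and $h(z)\ne0$. By symmetry assume $h(z)<0$. There is a non-trivial $\mu'+\tau\preceq\xi$ with $\tau$ compactly supported in $\{h<0\}$. By (6), $\tau\preceq\tau_1$, so $\xi$ is not disjoint from $\xi_1$. Moreover $\xi\not\preceq\xi_2$, since otherwise (6) would give $\tau\preceq0$.

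Thus no non-trivial element lies below both $\xi_1$ and $\xi_2$, and no non-trivial $\xi\preceq\eta$ is disjoint from both. This contradicts (P).

Hence there is exactly one active point $x'$. Put $m'=\mu'(\{x'\})$ and $\zeta'=\mu'-m'\delta_{x'}$. By Lemma 3.3(a), every element of $[\mu',\nu']$ has the form $\zeta'+m'\pi_{x'}$. Since $\mu'\ne\nu'$ we have $m'>0$, and cancelling $\zeta'$ finishes the proof. $\square$

Translating a measure and multiplying it by a positive constant are both operations of the form $T_*$. Proposition 3.2 and Lemma 3.4 therefore give the following.

**Corollary 3.5.** *In Lemma 3.4(a), suppose that $d\ge2$ and that $P$ has non-empty interior. Every order isomorphism of $\zeta+m[\delta_x,\sigma]$ onto an interval has the form $\zeta+\alpha\mapsto\zeta'+T_*\alpha$, with $T$ injective and $\ell>0$ on $P$.*

We also need to know that $T$ is determined locally.

**Lemma 3.6.** *Let $T,\tilde T$ be injective linear maps with $\ell(x),\tilde\ell(x)>0$. If $T_*(\beta-\delta_x)=\tilde T_*(\beta-\delta_x)$ for all two-point laws $\beta$ with mean $x$ supported near $x$, then $T=\tilde T$.*

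*Proof.* Comparing negative parts gives $T(1,x)=\tilde T(1,x)$. Now take $\beta=\frac23\delta_{x-h}+\frac13\delta_{x+2h}$ and compare positive parts. The vectors $\frac23T(1,x-h)$ and $\frac13T(1,x+2h)$ agree, up to order, with the corresponding vectors for $\tilde T$. For small $h$ the unequal weights rule out an exchange. So $T(0,h)=\tilde T(0,h)$ for all small $h$. $\square$

### 3.3. Proof of Theorem 1.1: the general case

Let $\mu,\nu,\Phi$ be as in the theorem, and let $\Omega$ be the interior of $\overline{\operatorname{conv}}\operatorname{supp}\nu$. Irreducibility gives $\mu(\Omega)=1$, and every element of $[\mu,\nu]$ is concentrated on $\overline\Omega$.

Put $\lambda_t=(1-t)\mu+t\nu$. We call $\lambda$ *inner* if $\lambda_t\preceq\lambda\preceq\lambda_{1-t}$ for some $t\in(0,\frac12]$. Inner laws form a convex set. A *window* is a bounded open convex set whose closure lies in $\Omega$.

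**Lemma 3.7.** *Let $O$ be a window and let $\zeta+\alpha$ be inner, where $\zeta,\alpha\ge0$ and $\alpha$ is concentrated on $O$. If $\alpha'\ge0$ is concentrated on $O$, has the same mass and mean as $\alpha$, and is sufficiently $\mathcal W_1$-close to $\alpha$, then $\zeta+\alpha'$ is inner.*

*Proof.* For Lipschitz convex $f$, let $\|f\|_O$ be the infimum over $v\in\mathbb R^d$ of the Lipschitz constant of $f-\langle v,\cdot\rangle$ on $O$. We claim that there is $c_0>0$ with
$$\int f\,d(\nu-\mu)\ge c_0\|f\|_O\qquad\text{for all such }f. \tag{7}$$
Choose a polytope $P\subseteq\Omega$ containing $\overline O$ in its interior. Let $\pi$ be the coupling from the definition of irreducibility, and put $J_x(f)=\int f\,d\pi_x-f(x)\ge0$. For $\mu$-a.e. $x$ we have $\Omega\subseteq H(\pi_x)$. So there is $m(x)>0$ with $m(x)(1,z)\in Z(\pi_x)$ for every vertex $z$ of $P$.

Subtracting an affine function, we may assume $f\ge0=f(x)$. Jensen's inequality gives $m(x)f(z)\le J_x(f)$ at the vertices, so $0\le f\le J_x(f)/m(x)$ on $P$. By convexity, $\|f\|_O\le c(x)J_x(f)$ with $c(x)<\infty$ independent of $f$. Some set $\{c\le n\}$ has positive outer $\mu$-measure, and integrating $J_x(f)$ proves (7).

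Now $|\int f\,d(\alpha'-\alpha)|\le\|f\|_O\,\mathcal W_1(\alpha,\alpha')$. If $\lambda_t\preceq\zeta+\alpha\preceq\lambda_{1-t}$ and $\mathcal W_1(\alpha,\alpha')\le c_0t/2$, then (7) yields $\lambda_{t/2}\preceq\zeta+\alpha'\preceq\lambda_{1-t/2}$. $\square$

The next proposition is the main step. It shows that the linear maps attached to different atoms of different measures coincide.

**Proposition 3.8.** *Let $\lambda$ be inner and let $O$ be a window with $\lambda(O)>0$. There is an injective linear $T$ with $\ell>0$ on $O$ such that*
$$\Phi(\lambda')-\Phi(\lambda)=T_*(\lambda'-\lambda)$$
*for every inner $\lambda'$ that agrees with $\lambda$ outside $O$.*

*Proof.* Let $\zeta=\lambda|_{O^c}$. Let $\mathcal F$ be the convex set of finitely supported measures $\alpha\ge0$ on $O$ for which $\zeta+\alpha$ is inner, and write $\Psi(\alpha)=\Phi(\zeta+\alpha)$.

Given $\lambda'$ as in the statement, replace the mass of $\lambda'|_O$ in each dyadic cube of side $2^{-n}$ by an atom at its barycenter. The resulting measures $\alpha_n$ increase to $\lambda'|_O$. By Lemma 3.7 they eventually belong to $\mathcal F$. In particular $\mathcal F\neq\emptyset$.

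*Step 1: the map attached to an atom.* Let $\gamma$ be the uniform law on the vertices of a small regular simplex centered at $0$. It dominates every centered law on this simplex. Let $\alpha\in\mathcal F$ have an atom of mass $m$ at $x$. By Lemma 3.7, replacing this atom by $m\delta_x*\gamma$ gives an element of $\mathcal F$. Since $\Phi$ maps subintervals onto subintervals, Corollary 3.5 provides a map $T_{\alpha,x}$ such that
$$\Psi\big(\alpha+m(\xi-\delta_x)\big)-\Psi(\alpha)=m\,(T_{\alpha,x})_*(\xi-\delta_x)$$
for all laws $\xi$ with mean $x$ supported near $x$. By Lemma 3.6, this property determines $T_{\alpha,x}$.

*Step 2: splitting and merging.* For $v=(m,mx)$ with $m>0$ write $D(v)=m\delta_x$, and put $D(0)=0$. A *split* is a passage from
$$\alpha=\eta+D(v+w)\in\mathcal F\qquad\text{to}\qquad\alpha'=\eta+D(v)+D(w)\in\mathcal F,$$
where $D(v)$ and $D(w)$ are atoms at different points and the closed segment joining these points contains no atom of $\eta$. A *merge* is the reverse passage.

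Apply Corollary 3.5 with $\sigma$ proportional to $(D(v)+D(w))*\gamma$. This is allowed for small $\gamma$, by Lemma 3.7 and the condition on the segment. The resulting interval contains $\zeta+\alpha$, $\zeta+\alpha'$, and all sufficiently small spreads of the three atoms involved. By Lemma 3.6, the maps attached to $D(v+w)$ in $\alpha$ and to $D(v)$ and $D(w)$ in $\alpha'$ are one and the same map $T$, and
$$\Psi(\alpha')-\Psi(\alpha)=T_*(\alpha'-\alpha). \tag{8}$$

*Step 3: passing from one atom to another.* Step 2 says nothing about the atoms that do not take part in a move. We therefore use a small auxiliary atom, the *courier*, which takes part in every move.

Fix $\alpha\in\mathcal F$ and distinct points $x_1,\dots,x_n\in O$ that include all atoms of $\alpha$. Put $v_i=\alpha(\{x_i\})(1,x_i)$, and fix indices $j,k$, possibly equal, with $v_j,v_k\ne0$. As $d\ge2$, we can choose $y\in O$ different from all $x_i$ and on no line through two of them. Put $w=\epsilon(1,y)$.

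Let $\alpha'\in\mathcal F$ also be supported in $\{x_1,\dots,x_n\}$, and define $v_i'$ in the same way. Note that $\sum v_i'=\sum v_i$. We pass from $\alpha$ to $\alpha'$ as follows.

1. Split $D(v_j)$ into a new $j$-th atom $D(v_j-w)$ and the courier $D(w)$.
2. Merge the courier with the $k$-th atom. Split the result into a new $k$-th atom $D(v_k'-w)$ and a new courier.
3. Treat each $i\ne k$ in turn. If $v_i\ne0$, merge the courier with the $i$-th atom and split the result into $D(v_i')$ and a new courier. If $v_i=0\ne v_i'$, split the courier into $D(v_i')$ and a new courier.
4. The sum of all vectors is conserved, so the courier now equals $D(w)$. Merge it with the $k$-th atom to obtain $\alpha'$.

Choose first $\epsilon$ small, and then $\delta:=\sum|v_i'-v_i|$ small compared with $\epsilon$. The vector of the courier is always within $\delta$ of $w$ or of $2w$. So the courier has positive mass and sits near $y$. The $i$-th atom, when present, has positive mass and sits near $x_i$. The segment from $y$ to $x_i$ has positive distance from the other points $x_l$, so the segment condition of Step 2 holds at every move. All intermediate measures are $\mathcal W_1$-close to $\alpha$, so they lie in $\mathcal F$ by Lemma 3.7.

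Each move after the first uses an atom produced by the preceding move. By Step 2, all moves therefore have the same map $T$. Hence $T_{\alpha,x_j}=T=T_{\alpha',x_k}$, and summing over the moves shows that (8) holds for $\alpha$ and $\alpha'$.

*Step 4: conclusion.* Taking $\alpha'=\alpha$ shows that $T_\alpha:=T_{\alpha,x}$ does not depend on the atom $x$. By Step 3, the map
$$\alpha\mapsto\big(T_\alpha,\ \Psi(\alpha)-(T_\alpha)_*\alpha\big)$$
is locally constant on the elements of $\mathcal F$ supported in a given finite set. These form a convex set, so the map is constant on it. Any two elements of $\mathcal F$ lie in such a set, so it is constant on $\mathcal F$. Let $T$ be the common value of $T_\alpha$.

Every $y\in O$ is an atom of some element of $\mathcal F$: replace an atom $D(v)$ by $D(v-w)+D(w)$ with $w=\epsilon(1,y)$. Thus $\ell>0$ on $O$.

Finally, return to the measures $\alpha_n$ increasing to $\lambda'|_O$. We have $\Psi(\alpha_n)\to\Phi(\lambda')$ by monotone continuity. Also $T_*\alpha_n\to T_*(\lambda'|_O)$ weakly, because $\ell\cdot g(L/\ell)$ is bounded and continuous on $O$ for bounded continuous $g$. So $\Phi(\lambda')-T_*(\lambda'|_O)$ does not depend on $\lambda'$. $\square$

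*Proof of Theorem 1.1.* Fix $t\in(0,1)$ and apply Proposition 3.8 to $\lambda_t$. Any two windows lie in a third, so by Lemma 3.6 the map $T=T^t$ does not depend on the window. In particular $\ell>0$ on $\Omega$ and $\ell\ge0$ on $\overline\Omega$.

Let $\xi\in[\mu,\nu]$ and take $\xi_n$ from Lemma 3.3(b). The law $(1-t)\xi_n+t\nu$ lies between $\lambda_t$ and $\lambda_{1-(1-t)/n}$, so it is inner. It agrees with $\lambda_t$ outside a window. Hence
$$\Phi\big((1-t)\xi_n+t\nu\big)-\Phi(\lambda_t)=(1-t)\,(T_*\xi_n-T_*\mu). \tag{9}$$
Integrate the non-negative convex function $g_R(y)=(|y|-R)_+$ in (9) and let $n\to\infty$. This gives
$$(1-t)\int(|L|-R\ell)_+\,d\xi\le\int g_R\,d\nu'+\int g_R\,d(T_*\mu).$$
Letting $R\to\infty$ yields $\int_{\{\ell=0\}}|L|\,d\xi=0$. As $T$ is injective, $L\ne0$ on $\{\ell=0\}$. So $\xi$ is concentrated on $\{\ell>0\}$.

For bounded continuous $g$, the function $\ell\cdot g(L/\ell)$, extended by $0$ on $\{\ell\le0\}$, is continuous with linear growth. Thus $T_*\xi_n\to T_*\xi$ weakly. Passing to the limit in (9) by monotone continuity, we obtain
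$$\Phi=T^t_*+\kappa_t\qquad\text{on }\mathcal A_t:=(1-t)[\mu,\nu]+t\nu,$$
where $\kappa_t=\Phi(\lambda_t)-T^t_*\lambda_t$ is a signed measure.

The sets $\mathcal A_t$ increase as $t\downarrow0$. By Step 1 above, $[\mu,\nu]$ contains a law with an atom in $\Omega$ together with all small spreads of this atom. Lemma 3.6 therefore shows that $T^t$, and hence $\kappa_t$, is independent of $t$. The same argument gives the uniqueness in the theorem. Since $(1-t)\xi+t\nu$ decreases to $\xi$ as $t\downarrow0$, we obtain (2) with a signed measure $\kappa$.

Its negative part satisfies $\kappa^-\le T_*\xi$ for all $\xi\in[\mu,\nu]$. Taking $\xi=\mu$ shows that $\kappa^-$ is concentrated on $(L/\ell)(\Omega)$. For a window $O$ with $\mu(O)>0$, the set $\mathcal F$ associated with $\lambda_{1/2}$ contains two measures with disjoint supports, namely $\alpha$ and $\alpha*\gamma$. As $L/\ell$ is injective, $\kappa^-$ does not charge $(L/\ell)(O)$. Countably many such windows cover $\Omega$, so $\kappa\ge0$.

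Suppose that $(\mu',\nu')$ is irreducible. Injectivity of $T$ gives $d'\ge d\ge2$, so also $\Phi^{-1}=T'_*+\kappa'$, and $d'=d$. Then
$$\xi=(T'T)_*\xi+T'_*\kappa+\kappa'\qquad\text{for all }\xi\in[\mu,\nu].$$
Uniqueness for the identity map gives $T'_*\kappa+\kappa'=0$, whence $\kappa=0$.

For the converse, let $\xi\preceq\eta\preceq\nu$ and choose a martingale $(X,Y,W)$ with these marginals. Since $\ell(W)>0$ a.s., its conditional expectations $\ell(Y)$ and $\ell(X)$ are positive. By Bayes' rule, $((L/\ell)(X),(L/\ell)(Y))$ is a martingale under the probability measure $\ell(W)\cdot\mathbb P$. Its marginals are $T_*\xi$ and $T_*\eta$, so $T_*\xi\preceq T_*\eta$. The same argument applies to $T^{-1}$ and $T_*\nu$. $\square$

### 3.4. Proof of Theorem 1.2

The set $\mathcal P_p^0(\mathbb R^d)$ is downward closed and has least element $\delta_0$. Every automorphism $\Phi$ thus maps $[\delta_0,\nu]$ onto $[\delta_0,\Phi(\nu)]$.

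Let $d\ge2$. The pair $(\delta_0,\nu)$ is irreducible whenever $S(\nu)=\mathbb R^d$. Any two elements of $\mathcal P_p^0(\mathbb R^d)$ lie below such a $\nu\in\mathcal P_p^0(\mathbb R^d)$, namely their convolution with each other and with a standard Gaussian. By the uniqueness in Theorem 1.1, a single pair $(T,\kappa)$ represents $\Phi$ everywhere.

Every point of $\mathbb R^d$ is an atom of some law in $\mathcal P_p^0(\mathbb R^d)$. So the affine function $\ell$ is positive everywhere, and hence equals a constant $c$. From $\Phi(\delta_0)=\delta_0$ we see that $A=L/c$ is linear and $\kappa=(1-c)\delta_0$. Surjectivity forces $c=1$, so $\Phi=A_\#$. Conversely, each $A_\#$ with $A\in GL_d(\mathbb R)$ is clearly an automorphism.

Let $d=1$. Since $U_\xi$ is non-decreasing, $E_{a,b}\xi$ is dominated by the dilation of $\xi$ by $\max(a,b)$. So $E_{a,b}$ and its inverse $E_{1/a,1/b}$ preserve $\mathcal P_p^0(\mathbb R)$.

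Given an automorphism $\Phi$, the two affine maps in Lemma 3.1 are bijections of $(0,\infty)$, so $k_\pm=0$. Up to a reflection, $\Phi$ thus agrees with $E_{1/c_-,1/c_+}$ on two-point laws. By (3), a centered law is determined by the two-point laws below it. The two automorphisms therefore agree everywhere. $\square$

## 4. Remaining proofs

*Proof of Corollary 2.1.* By (1), each of the conditions 2 and 3 implies condition 1. Suppose now that $\Phi$ is an order automorphism. For $d\ge2$ we have $\Phi=B_\#$ with $B\in GL_d(\mathbb R)$, and we take $\Phi^\dagger=(B^{-\top})_\#$ and $A=B^{-1}$.

For $d=1$, reflecting both arguments preserves $C$, and
$$\mathcal W_2(\mu,\rho)^2=C(\mu,\mu)+C(\rho,\rho)-2C(\mu,\rho).$$
So it suffices to show that
$$C(E_{a,b}\mu,E_{a,b}\rho)=ab\,C(\mu,\rho). \tag{10}$$
One can then take $A=(ab)^{-1/2}$, and let $\Phi^\dagger$ be $\Phi$ followed by the dilation by $1/(ab)$. Identity (10) expresses the isometry property of Kloeckner's flow; we include a short proof.

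We have $C(\mu,\rho)=\int_0^1u_\mu'u_\rho'$, which gives
$$C\big(\beta(-x,y),\beta(-x',y')\big)=\min(xy',x'y).$$
This proves (10) for two-point laws. Both sides of (10) are bilinear in $(u_\mu,u_\rho)$, and for a finitely supported law $u$ is a finite sum of tents. So (10) holds for finitely supported laws.

Every $\mu\in\mathcal P_2^0(\mathbb R)$ is an increasing limit of finitely supported laws $\mu_n$, and then $E_{a,b}\mu_n$ increases to $E_{a,b}\mu$. Both sequences converge in $\mathcal W_2$, since testing with $(x^2-R)_+$ gives uniform integrability of the squares. Approximating $\rho$ in the same way proves (10). $\square$

*Proof of Corollary 2.2.* The kernel $\pi_x=\mathcal N(x,\Sigma_1-\Sigma_0)$ shows that the first pair is irreducible, and likewise for the second. By Theorem 1.1, an isomorphism forces $d=d'$ and has the form $T_*$. The affine function $\ell$ is positive Lebesgue-a.e. and has integral one against $\mathcal N(0,\Sigma_1)$, so $\ell=1$. As all laws are centered, $L$ is linear.

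The intervals are therefore isomorphic iff some $A\in GL_d(\mathbb R)$ satisfies $A\Sigma_iA^\top=\Sigma_i'$ for $i=0,1$. By simultaneous diagonalization, this is the stated condition on eigenvalues. $\square$

*Proof of Corollary 2.3.* Associate with an experiment the law of its posterior under the uniform prior $\bar p$. By Blackwell (1953), this identifies the Blackwell order with convex order on the laws on the probability simplex with mean $\bar p$. These laws form the interval $[\delta_{\bar p},\nu]$, where $\nu$ is uniform on the vertices $e_1,\dots,e_n$.

This pair is irreducible in the affine hull of the simplex, which has dimension $n-1\ge2$. By Theorem 1.1, an automorphism equals $T_*$ with $T_*\nu=\nu$. So $T$ permutes the vectors $\frac1n(1,e_i)$. It follows that $\ell=1$ and that $L$ is the affine map given by a permutation of the vertices, which is a relabelling of the states. $\square$
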